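# Bin width selection in histograms and the shortest vector problem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how close a polynomial-time algorithm can come to the best bin widths of a regular histogram on $\mathbf R^d$. Let $R_n$ be the smallest expected $L_1$ error over all bin widths. For every density, a search over powers of two has error $O(n^{d/(2d+4)}(R_n+n^{-1/2}))$. We prove that the exponent $d/(2d+4)$ can be lowered in polynomial time if and only if shortest lattice vectors can be approximated within a polynomial factor in randomized polynomial time. We also prove that error $O(R_n+n^{-\beta})$ is unattainable in polynomial time, for every $\beta>0$, unless NP = RP. Both lower bounds hold in every fixed dimension, including $d=1$, on a class of densities where exhaustive search attains $O(R_n+n^{-\beta})$ for each $\beta<1/2$.

KEYWORDS AND PHRASES. Density estimation, histogram, bin width selection, computational complexity, lattices, Diophantine approximation.

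2020 MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07. Secondary 68Q17, 11H06.

## §1. Introduction

Let $X_1,\dots,X_n$ be independent points of $\mathbf R^d$ with density $f$, law $\mu$ and empirical measure $\mu_n$. The dimension $d$ is fixed. A vector $h=(h_1,\dots,h_d)$ of positive bin widths determines the cells $A_h(i)=\prod_j(i_jh_j,(i_j+1)h_j]$, $i\in\mathbf Z^d$. The histogram $f_{n,h}$ equals $\mu_n(A)/\mathrm{vol}(A)$ on each cell $A$. Put

$$J_n(h)=\int|f_{n,h}-f|,\qquad r_n(h)=\mathbf EJ_n(h),\qquad R_n(f)=\inf_h r_n(h).$$

Following Devroye and Lugosi (2004), a data-based choice $H$ is *$L_1$-optimal* on a class if there are constants $C,C'$ such that $\mathbf EJ_n(H)\le CR_n(f)+C'\sqrt{\log n/n}$ for each $f$ in the class and all large $n$.

Devroye and Lugosi (2001) competed with the best power of two. Their 2004 paper competes with all real bin widths, provided that $f$ has a finite moment of some positive order. This step rests on counting the ways in which the sample can be binned. The count is polynomial in the magnitude of the data, and so exponential in their number of digits. Only its logarithm enters the error bound, but an exhaustive search pays for the count itself. We ask whether that search can be avoided. With only $d$ numbers to choose, one might expect so.

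To make the question precise, a *selector* is a randomized Turing machine that outputs positive rationals $H_1,\dots,H_d$. It receives the integer parts of the data in binary, and may read as many binary digits of the fractional parts as it likes. It is *efficient* if its running time is bounded by a polynomial in $n+\log(1+\max_i|X_i|)$, where $|x|$ is the maximum norm. It has *exponent* $\alpha$ on a class if, for each $f$ in the class,

$$\mathbf EJ_n(H)=O\left(n^\alpha\left(R_n(f)+n^{-1/2}\right)\right).$$

The implied constant may depend on $f$. Set

$$\alpha_d=\frac d{2d+4},\qquad \mathcal L=\left\{f:\ \mathbf E\log^k(e+|X_1|)<\infty\text{ for all }k\right\}.$$

The class $\mathcal L$ contains every density with a finite moment of positive order.

In the shortest vector problem (SVP), we are given $m$ linearly independent integer vectors and seek the shortest nonzero vector, in the Euclidean norm $\|\cdot\|$, of the lattice that they generate. We say that *SVP is easy* if, for some constant $c$, a randomized polynomial-time algorithm finds with probability at least $2/3$ a nonzero lattice vector at most $m^c$ times as long as the shortest. Lattice-based cryptography relies on SVP not being easy (see Ajtai, 1996, and Micciancio and Regev, 2007).

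We first check that exhaustive search attains every positive exponent on $\mathcal L$, and that the dyadic selector is efficient and has exponent $\alpha_d$ for all densities (Theorem 1). Our main result (Theorem 4) is that

> *an efficient selector with an exponent smaller than $\alpha_d$ exists, on $\mathcal L$ or on all densities, if and only if SVP is easy.*

On the real line, then, the factor $n^{1/6}$ lost by powers of two has the best exponent available in polynomial time, unless SVP is easy. We also show that no efficient selector is $L_1$-optimal on $\mathcal L$ unless NP = RP (Theorem 3). The reason is arithmetic. A jump of $f$ at $x$ contributes a bias proportional to the distance from $x$ to $h\mathbf Z$, so a good bin width must nearly divide many numbers at once.

The literature on bin widths is mostly about statistical error; see Rudemo (1982), Stone (1985), and Birgé and Rozenholc (2006). Selection from an explicit list goes back to Yatracos (1985), and recent algorithms take time nearly linear in the length of the list (Kale, Shaeiri and Talwar, 2026). Here that length is the difficulty. Histograms with unequal cells can be fitted in nearly linear time (Chan, Diakonikolas, Servedio and Sun, 2014; Diakonikolas, Li and Schmidt, 2018). That prescribing the form of the output can make learning hard was shown by Pitt and Valiant (1988). The closest work concerns simultaneous Diophantine approximation. Lagarias (1985) proved it NP-hard and reduced it to SVP, Eisenbrand and Rothvoß (2009) studied its inapproximability, and Martin (2020) reduced SVP to it. These results do not apply directly. A selector is judged asymptotically on each fixed density, it can always reduce the bias by shrinking the bins, and an exponent just below $\alpha_d$ is a very weak guarantee. We know of no earlier computational lower bound for regular histograms.

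## §2. Bias and variation

Let $P_h$ be the operator that averages a function over each cell. Put $\varphi(p)=\min(p,\sqrt{p/n})$ and

$$B(h)=\|P_hf-f\|_1,\qquad V_n(h)=\sum_i\varphi(\mu(A_h(i))),\qquad \rho_n(h)=B(h)+V_n(h).$$

Clearly $n^{-1/2}\le\rho_n\le3$, and $\rho_n\le\rho_m\le\sqrt{n/m}\,\rho_n$ for $m\le n$. If $\mu(A)=p$, then

$$\tfrac14\varphi(p)\,1_{[p\le1/2]}\le\mathbf E|\mu_n(A)-p|\le2\varphi(p).\tag{1}$$

For the lower bound, a centered binomial $Z$ with variance $\sigma^2$ has $\mathbf EZ^4\le\sigma^2+3\sigma^4$, so Hölder's inequality gives $\mathbf E|Z|\ge\frac12\min(\sigma^2,\sigma)$.

**Lemma 1.**

(i) *$r_n(h)/2\le\rho_n(h)\le5r_n(h)+n^{-1/2}$.*

(ii) *$V_n(h)\le V_n(h')\prod_j(2+h'_j/h_j)^{1/2}$.*

(iii) *Let $g$ be a mixture, with weights $p_A$, of uniform densities on boxes $A=\prod_j(a_j,b_j]$. Then $B(h)\le2\|f-g\|_1+\|P_hg-g\|_1$, and*

$$\|P_hg-g\|_1\le2\sum_Ap_A\sum_{j=1}^d\frac{\mathrm{dist}(a_j,h_j\mathbf Z)+\mathrm{dist}(b_j,h_j\mathbf Z)}{b_j-a_j}.$$

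(iv) *For each $f$ and all large $n$, there is $h^*\in[n^{-2},n]^d$ with*

$$\rho^*:=\rho_n(h^*)\le6\left(R_n(f)+n^{-1/2}\right)\le1.$$

PROOF. We have $B(h)\le r_n(h)$ by Jensen's inequality. Summing over cells,

$$\sum_A|\mu_n(A)-\mu(A)|\le J_n(h)\le B(h)+\sum_A|\mu_n(A)-\mu(A)|.$$

At most one cell has probability above $1/2$, so (1) gives (i).

A cell of $h'$ meets at most $k=\prod_j(2+h_j'/h_j)$ cells of $h$. Part (ii) follows because $\varphi$ is concave and subadditive, and $k\varphi(p/k)\le\sqrt k\,\varphi(p)$.

The first inequality in (iii) holds because $P_h$ is a contraction in $L_1$. For the same reason, $\|P_{h_j}1_I-1_I\|_1\le2\|1_I-1_{I'}\|_1$ when $I'$ is the interval $I$ with its endpoints rounded to $h_j\mathbf Z$. The second inequality follows, as the distance between two product densities is at most the sum of the distances between their factors.

For (iv), choose $h^*$ with $r_n(h^*)\le R_n(f)+n^{-1/2}$. This tends to zero by the consistency of histograms (Devroye and Györfi, 1985). Fix a cube $Q$ with $\mu(Q)\ge3/4$. If some $h_j>n$, then $\int_Qf_{n,h}=O(1/n)$. If some $h_j<n^{-2}$, then $f_{n,h}$ vanishes on $Q$ outside a set of volume $O(1/n)$, as in Lemma 3 of Devroye and Lugosi (2004). In both cases $J_n(h)\ge1/2$ for large $n$. □

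A selector may tune $H$ to the sample, so we also need bounds that hold for all $h$ at once. Write $\bar h=\max_jh_j$.

**Lemma 2.**

(i) *For $n\ge2$, with probability at least $1-1/n$, we have $J_n(h)\le C\sqrt{\log n}\,\rho_n(h)$ for all $h$. Here $C$ depends only on $d$.*

(ii) *Suppose that $f$ is constant on a cube $Q$, with value at least $\lambda>0$. For $n\ge n_0$, with probability at least $9/10$,*

$$J_n(h)\ge c\min\left(1,(n\bar h^d)^{-1/2}\right)-C\sqrt{\log n/n}\quad\text{for all }h.$$

*Here $c>0$, $C$ and $n_0$ depend only on $Q$ and $\lambda$.*

PROOF. The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993), applied to boxes, states that

$$\mathbf P\left\{\mu(A)-\mu_n(A)>\epsilon\sqrt{\mu(A)}\text{ for some box }A\right\}\le4(2n+1)^{2d}e^{-n\epsilon^2/4}.$$

Take $\epsilon=C\sqrt{\log n/n}$ and use $J_n(h)\le B(h)+2\sum_A(\mu(A)-\mu_n(A))_+$. This proves (i).

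For (ii), let $s$ be the side of $Q$. If $\bar h>s/4$, the right-hand side is negative for large $C$. If $\min_jh_j<n^{-2}$, the histogram vanishes on half of $Q$, and the bound holds for small $c$.

Split the remaining range $[n^{-2},s/4]^d$ into $O(n^{5d})$ boxes $U$ with sides at most $n^{-5}$, and fix a point $h^U$ in each. Consider the indices $i$ for which $A_{h^U}(i)$ meets the cube of side $s/4$ concentric with $Q$. For these, set $A^U(i)=\bigcap_{h\in U}A_h(i)$. Since $|i|=O(n^2)$, the faces of $A_h(i)$ move by $O(n^{-3})$ as $h$ ranges over $U$. Thus, for large $n$ and all $h\in U$, we have $A_h(i)\subset Q$ and $\mu(A^U(i))\ge(1-C/n)\mu(A_h(i))$. Consequently

$$J_n(h)\ge Z_U-C/n,\qquad\text{where }Z_U=\sum_i\left(\mu_n(A^U(i))-\mu(A^U(i))\right)_+.$$

The sets $A^U(i)$ are disjoint, and their total probability is bounded below. Each has probability at most $(\bar h/s)^d\le1/4$, for every $h\in U$. By (1), $\mathbf EZ_U\ge c\min(1,(n\bar h^d)^{-1/2})$. Changing one observation changes $Z_U$ by at most $2/n$. The bounded difference inequality (McDiarmid, 1989) and a union bound over $U$ finish the proof. □

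## §3. Searching a list of bin widths

The next lemma is the combinatorial method for a finite list.

**Lemma 3.** *Let $\Theta$ be a fixed finite list of bin width vectors with terminating binary expansions, and let $n\ge2$. In time polynomial in the bit length of the list and in $n+\log(1+\max_i|X_i|)$, one can choose $H\in\Theta$ so that*

$$\mathbf E\rho_n(H)+\mathbf EJ_n(H)\le C\left(\min_{h\in\Theta}\rho_n(h)+\sqrt{\frac{\log(2|\Theta|)}n}\right),$$

*where $C$ is universal.*

PROOF. Let $m=\lfloor n/2\rfloor$. Take the minimum distance estimate among the $f_{m,h}$, $h\in\Theta$, using the other observations for validation. By Theorem 6.4 of Devroye and Lugosi (2001),

$$J_m(H)\le3\min_{h\in\Theta}J_m(h)+4\Delta+3/m.$$

Here $\Delta$ is the largest deviation of the validation measure from $\mu$ on the sets $\{f_{m,h}>f_{m,h'}\}$. By the bounded difference inequality, $\mathbf E\Delta$ and $\mathbf E\max_\Theta|J_k-r_k|$, for $k=m,n$, are all $O(\sqrt{\log(2|\Theta|)/n})$. We therefore obtain the asserted bound for $\mathbf Er_m(H)$. Lemma 1(i) transfers it to $\mathbf E\rho_n(H)$, and then to $\mathbf Er_n(H)$ and $\mathbf EJ_n(H)$.

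Each set $\{f_{m,h}>f_{m,h'}\}$ is a union of $O(n^d)$ disjoint boxes whose corners have terminating binary expansions. Almost surely, all the required counts and integrals can thus be computed exactly in polynomial time. □

Parts (ii) and (iii) below are discretized forms of results of Devroye and Lugosi (2004), without attention to constants. They are included for comparison with the lower bounds.

**Theorem 1.**

(i) *An efficient selector that uses only powers of two has exponent $\alpha_d$ on the class of all densities.*

(ii) *For each $p>0$, an efficient selector is $L_1$-optimal on the densities with $\mathbf E|X_1|^p<\infty$.*

(iii) *For each $\beta<1/2$, some selector satisfies $\mathbf EJ_n(H)=O(R_n(f)+n^{-\beta})$ for all $f\in\mathcal L$.*

PROOF. Let $\Theta_0$ consist of the vectors whose components are powers of two in $[n^{-3},n]$. Put $T=(\rho^*)^{-2/(d+2)}\in[1,n^{1/3}]$, and choose $h\in\Theta_0$ with $T\le h_j^*/h_j<2T$ for all $j$. Lemma 1, with $g=P_{h^*}f$, gives

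$$\rho_n(h)\le2\rho^*+2d/T+(2T+2)^{d/2}\rho^*=O\left((\rho^*)^{2/(d+2)}\right).\tag{2}$$

Since $\rho^*\ge n^{-1/2}$, this is $O(n^{\alpha_d}\rho^*)$. Lemma 3 proves (i).

Next, let $L=L_n\ge n$ satisfy $\mathbf P\{|X_1|>L\}=O(1/n)$. Let $\Theta$ be the grid in $(0,2n]^d$ whose mesh is the largest power of two not exceeding $n^{-5}/L$. Round $h^*$ up to $h\in\Theta$. A cell of $h^*$ that meets $[-L,L]^d$ has endpoints $ih_j^*$ with $|i|\le2Ln^2$, and these lie within $2h_j^*/n$ of $h_j\mathbf Z$. The other cells have total probability $O(1/n)$. By Lemma 1, $\rho_n(h)\le2^d\rho^*+O(1/n)$. Hence, for large $n$, Lemma 3 gives

$$\mathbf EJ_n(H)\le C\left(R_n(f)+\sqrt{\log L/n}\right),$$

with $C$ depending only on $d$. For (ii), take $L=n^{\lceil1/p\rceil}$. For (iii), take $L=n2^{\lceil n^\epsilon\rceil}$ with a rational $\epsilon\in(0,1-2\beta)$. □

## §4. Selection by lattice reduction

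The dyadic selector loses its full factor only when $f$ is close to a histogram whose mass lies mostly in a few cells. In that case we can locate the largest jumps of one marginal and align the grid with them. The lattice used for this is the usual one for simultaneous approximation (Lenstra, Lenstra and Lovász, 1982; Lagarias, 1985).

**Theorem 2.** *If SVP is easy, some efficient selector has an exponent smaller than $\alpha_d$ on the class of all densities.*

PROOF. An oracle for SVP with factor $\gamma$ gives a polynomial-time algorithm with factor $\gamma^2\sqrt m$ for finding the vector of a rank $m$ lattice closest to a given target (Dubey and Holenstein, 2011, improving a reduction of Kannan). So we can solve the latter problem within a factor $m^c$, for some $c\ge1$. By repetition, the failure probability is at most $1/n$. Fix a positive rational $\epsilon\le1/(1000(c+d))$, and put

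$$\tau=n^{-8\epsilon},\qquad\sigma=n^{-2/5},\qquad\kappa=\tau^2\sigma/100.$$

*The selector.* Let $\nu$ be the empirical measure of the first coordinates of the first $\lfloor n/2\rfloor$ observations. For each $\bar a\in\{in^{-3}:1\le i\le n^4\}$, let $s$ be the power of two in $(\sigma\bar a/2,\sigma\bar a]$, and form

$$Y=\left\{y\in s\mathbf Z:\ \big|\nu(y,y+2s]-\nu(y-2s,y]\big|\ge\kappa\right\}.$$

Only $O(n)$ points $y$, all near the data, need to be examined. Put $\zeta=1/(n\bar a+n\sum_{y\in Y}|y|)$. In the lattice

$$\left\{\left(t\bar a,(ty-k_y)_{y\in Y}\right):\ t\in\zeta\mathbf Z,\ k_y\in\mathbf Z\right\},$$

find an approximately closest vector to $(1,0,\dots,0)$. If its parameter $t$ is positive, round $1/t$ up to a terminating binary number $\hat a$, with error at most $\zeta n^{-5}$. Add to $\Theta_0$ all vectors $(2^{-i}\hat a,h_2,\dots,h_d)$ for which $1\le2^i\le n$ and $h_2,\dots,h_d$ are powers of two in $[n^{-3},n]$.

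Let $\Theta$ be the list obtained after all $\bar a$ have been tried. Apply Lemma 3 to $\Theta$ and the second half of the sample. This selector is efficient, and $|\Theta|$ is polynomial in $n$.

We claim that, with probability $1-O(1/n)$,

$$\min_{h\in\Theta}\rho_n(h)=O\left(n^{\alpha_d-\epsilon/(d+2)}\rho^*\right).\tag{3}$$

Given (3), Lemma 3, applied conditionally on $\Theta$, bounds $\mathbf E\rho_n(H)$ by the same order. Lemma 2(i) then bounds $\mathbf EJ_n(H)$ at the cost of a factor $\sqrt{\log n}$, which proves the theorem. If $\rho^*\ge n^{-1/2+\epsilon}$, then (3) follows from (2). So assume that $\rho^*<n^{-1/2+\epsilon}$ and that $n$ is large.

*Finding the jumps.* Write $a=h_1^*$, and consider the trial with $a\le\bar a<a+n^{-3}$. Then $\sigma a/2<s\le2\sigma a$. Let $\pi_k$ be the probability of the slab $\{ka<x_1\le(k+1)a\}$, and put $\Delta_k=|\pi_k-\pi_{k-1}|$. Call the slab *heavy* if $\pi_k\ge\tau$. Since $\sum_k\varphi(\pi_k)\le\rho^*$,

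$$\sum_{\pi_k<\tau}\pi_k\le\sqrt{n\tau}\,\rho^*\le n^{-3\epsilon}.\tag{4}$$

If slab $k$ is heavy, one of the next $\lceil2/\tau\rceil$ slabs has probability at most $\tau/2$. Hence $\Delta_l\ge\tau^2/6$ for some $l$ with $k<l\le k+3/\tau$.

Let $G$ be the first marginal law of $P_{h^*}f$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(1/n)$, all intervals $I$ satisfy

$$|\nu(I)-G(I)|\le B(h^*)+O\left(\sqrt{\log n/n}\right)\le\kappa/4.$$

Also, if $la$ is the point of $a\mathbf Z$ nearest to $y$,

$$\big|G(y,y+2s]-G(y-2s,y]\big|=\Delta_l\,\frac{(2s-|y-la|)_+}a.$$

Thus every $y\in Y$ is within $2s$ of a point $la$ with $\Delta_l\ge\tau^2/800$. As $\sum_l\Delta_l\le2$, we get $|Y|=O(\tau^{-2})$. Conversely, if $\Delta_l\ge\tau^2/6$, the multiple of $s$ nearest to $la$ belongs to $Y$.

*Aligning the grid.* Taking the multiple of $\zeta$ nearest to $1/a$ gives a lattice vector within $5\sigma$ of the target in each coordinate. The vector actually found therefore has errors at most

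$$\sigma'=5\sigma(1+|Y|)^{c+1/2}=O(\sigma\tau^{-2c-1}).$$

In particular, its parameter satisfies $|ta-1|\le2\sigma'$. An endpoint $e$ of a heavy slab is at most $3/\tau$ steps of length $a$ from a point within $s$ of $Y$. Hence

$$\mathrm{dist}(te,\mathbf Z)\le\sigma'+ts+6\sigma'/\tau=O(n^{-3/8}).$$

The integer nearest to $te$ is $O(n^2/\zeta)$, so rounding $1/t$ to $\hat a$ moves the corresponding grid point by $O(n^{-3})=O(a/n)$. We conclude that $\mathrm{dist}(e,\hat a\mathbf Z)=O(n^{-3/8}a)$.

Let $\beta=(1+\epsilon)/(d+2)$, so that $3\epsilon<\beta<3/8$. Choose $h\in\Theta$ with $h_1=2^{-i}\hat a$ of order $an^{3\epsilon-\beta}$, and with $h_j$ of order $h_j^*n^{-\beta}$ for $j\ge2$. Since $\hat a\mathbf Z\subset h_1\mathbf Z$, Lemma 1 and (4) give

$$B(h)=O\left(\rho^*+n^{-3/8}+n^{-3\epsilon}n^{3\epsilon-\beta}+n^{-\beta}\right)=O(n^{-\beta}),$$

$$V_n(h)=O\left(n^{-1/2+\epsilon}\,n^{(d\beta-3\epsilon)/2}\right)=O(n^{-\beta}).$$

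Finally, $n^{-\beta}\le n^{1/2-\beta}\rho^*$ and $1/2-\beta=\alpha_d-\epsilon/(d+2)$. This is (3). □

## §5. Encoding linear forms in a density

Write $\langle x\rangle=\mathrm{dist}(x,\mathbf Z)$. A *system of size $N$* consists of linear forms

$$F_i(z)=\sum_{j=0}^ra_{ij}z_j,\qquad1\le i\le K,$$

whose coefficients are rationals with a common denominator $q$. We require $r\ge1$ and $\max(8,K,r+1,\log_2q)\le N$. The *cost* of $z\in\mathbf Z^{r+1}$ is

$$\Phi(z)=\frac1K\sum_{i=1}^K\langle F_i(z)\rangle.$$

Only the coefficients modulo 1 matter, so we take them in $(0,1]$. We shall store $z$ in the digits of the reciprocal of a bin width. Put $D=4^Nq$. For $t>0$, let $z_j(t)$ be the integer nearest to $tD^j$, $0\le j\le r$.

**Lemma 4.** *From a system of size $N$ one can compute, in time polynomial in $N$, a step function $u\ge0$ with $\int u=2(r+2)$. It is supported on at most $4N$ unit intervals in $[4^N,2^{4N^2}]$, and has the following properties.*

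(i) *For every $z$ with $z_0=1$, there is $t\in[1,1+4^{-N}]$ such that*

$$\|P_{1/t}u-u\|_1\le4\Phi(z)+2^{-N}.$$

(ii) *If $t>0$ and $v$ is constant on each cell of width $1/t$, then*

$$\int_{4^N-1}^\infty|u-v|\ \ge\ \begin{cases}1/2,&t\le1/2,\\ \Phi(z(t))/(2t),&t>1/2.\end{cases}$$

PROOF. Let $x_i=\sum_ja_{ij}D^j$. List the numbers $1,D,\dots,D^r$, each with weight 1, and $x_1,\dots,x_K$, each with weight $1/K$. Denote the listed numbers by $\xi_l$ and their weights by $w_l$, $1\le l\le K+r+1$. Set $\Psi(t)=\sum_lw_l\langle t\xi_l\rangle$. Since $|tx_i-F_i(z(t))|\le\sum_j\langle tD^j\rangle$,

$$\Phi(z(t))\le\Psi(t)\le\Phi(z(t))+2\sum_{j=0}^r\langle tD^j\rangle.\tag{5}$$

With $W=D^{r+1}$, define

$$u=\sum_lw_l\left(1_{(lW-1,\,lW]}+1_{(lW+\xi_l,\,lW+\xi_l+1]}\right).$$

We have $1\le\xi_l\le(r+1)D^r\le W-3$, so all the endpoints are at least 1 apart. The claims about the integral and the support are immediate.

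For (i), reduce $z_1,\dots,z_r$ modulo $q$ into $[0,q)$, and put $t=\sum_jz_jD^{-j}$. Then $tD^j$ exceeds an integer congruent to $z_j$ modulo $q$ by at most $q/D=4^{-N}$. Hence $\Phi(z(t))=\Phi(z)$, and (5) gives $\Psi(t)\le\Phi(z)+2N4^{-N}$. Also, $tW$ is an integer. The four endpoints $e$ in the $l$-th term of $u$ therefore satisfy $\sum_e\langle te\rangle\le2\langle t\xi_l\rangle+2\langle t\rangle$. By Lemma 1(iii),

$$\|P_{1/t}u-u\|_1\le4\Psi(t)+4(r+2)4^{-N}\le4\Phi(z)+2^{-N}.$$

For (ii), let $e$ be an endpoint in the $l$-th term. Within distance $\min(1/2,\langle te\rangle/t)$ of $e$, the function $v$ is constant, while $u$ has a single jump of size $w_l$. These neighborhoods are disjoint, so the integral is at least

$$\sum_lw_l\sum_e\min\left(\tfrac12,\langle te\rangle/t\right).$$

If $t\le1/2$, a single interval $(e,e+1]$ of weight 1 contributes at least $1/2$, because $\langle te\rangle+\langle t(e+1)\rangle\ge t$. If $t>1/2$, each minimum is at least $\langle te\rangle/(2t)$. Two endpoints in the $l$-th term differ by $\xi_l$, so the sum is at least $\Psi(t)/(2t)$. Now apply (5). □

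We next turn a selector into an algorithm for finding vectors of small cost. The guarantee of a selector concerns one density at a time, while a reduction needs a different density for each input. Baire's theorem supplies the missing uniformity.

**Lemma 5.** *Suppose that an efficient selector satisfies*

$$\mathbf EJ_n(H)=O\left(n^\alpha(R_n(f)+n^{-\beta})\right)\quad\text{for each }f\in\mathcal L,\tag{6}$$

*where either $\alpha=0$ and $\beta>0$, or $\alpha\ge0$ and $\beta=1/2$. Then there are constants $C\ge1$, $b\ge1$, $N_0$ and a randomized algorithm with the following property.*

*Its input is a system of size $N\ge N_0$ and a positive integer $1/\delta\le2^{\sqrt N}$, and its running time is polynomial in $N/\delta$. Put $\gamma=C(N^b/\delta^2)^\alpha$. If $\gamma\delta<1/2$, and some $z^*$ has $z_0^*=1$ and $\Phi(z^*)\le\delta$, then with probability at least $1/2$ the algorithm returns $z$ with*

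$$1\le z_0\le\gamma^{2/d},\qquad\Phi(z)\le\gamma^{1+2/d}\delta.$$

PROOF. The increasing norms $\|f\|_{(k)}=\int|f(x)|\log^k(e+|x|)\,dx$, $k\ge0$, make $\mathcal L$ completely metrizable. For fixed $n$, both $\mathbf EJ_n(H)$ and $R_n(f)$ are Lipschitz functions of $f$ in $L_1$, with constant $n+1$. The sets

$$\mathcal L_i=\left\{f\in\mathcal L:\ \mathbf EJ_n(H)\le i\,n^\alpha(R_n(f)+n^{-\beta})\text{ for all }n\right\},\qquad i=1,2,\dots,$$

are therefore closed. By (6) they cover $\mathcal L$, so one of them has an interior point.

Finite rational mixtures of uniform densities on cells of a grid $M_0^{-1}\mathbf Z^d$, $M_0=1,2,\dots$, are dense in $\mathcal L$. We may thus fix such a mixture $g$, and integers $i,k$, so that $\mathcal L_i$ contains every $f\in\mathcal L$ with $\|f-g\|_{(k)}$ small enough. These finitely many data are built into the algorithm. Constants below may depend on them, but not on the input.

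*The algorithm.* Take $u$ from Lemma 4, and put

$$\omega=N^{-2k-1},\qquad w=\frac\omega{2(r+2)},\qquad n=\frac{M^d}{(w\delta)^2}.$$

Here $M=M_0N$ if $\beta=1/2$, and $M=M_0N(w\delta)^{-\lceil1/\beta\rceil}$ otherwise. Then $M$ and $n$ are integers, polynomially bounded in $N/\delta$, and $M_0$ divides $M$. For large $N$ we have $M\le n\le2^N$, and hence

$$\max\left(n^{-\beta},\ \sqrt{\log n/n},\ 2^{-N}\right)\le w\delta=\sqrt{M^d/n}.\tag{7}$$

In both cases, $n^\alpha\le(N^b/\delta^2)^\alpha$ for a suitable $b$. Define the density

$$f(x)=(1-\omega)g(x)+\omega\prod_{j=1}^d\frac{Mu(Mx_j)}{2(r+2)}.$$

Run the selector on $n$ observations from $f$, set $t=1/(M\max_jH_j)$, and return $z(t)$.

The integer parts of the data have $O(N^2)$ digits, so the selector takes polynomial time. Since $f$ is an explicit rational mixture of uniform densities on rational boxes, the digits that the selector can read may be simulated in polynomial time, up to total variation distance $1/10$.

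*The best histogram.* We have $\|f-g\|_{(k)}=O(\omega N^{2k})=O(1/N)$, so $f\in\mathcal L_i$ for large $N$. Let $t^*$ correspond to $z^*$ in Lemma 4(i), and take all bin widths equal to $1/(Mt^*)$. The endpoints of the cells of $g$ are bounded multiples of $1/M$, so they lie within $O(4^{-N})$ of this grid. The bias from $g$ is thus $O(4^{-N})$, by Lemma 1(iii). The bias from the product term is at most $dw(4\delta+2^{-N})$. Only $O(M^d)$ cells have positive probability, so $V_n=O(\sqrt{M^d/n})$ by the Cauchy–Schwarz inequality. By (7), $R_n(f)=O(w\delta)$.

*The selected histogram.* By Markov's inequality, with probability at least $9/10$,

$$J_n(H)\le C_1n^\alpha w\delta.\tag{8}$$

Apply Lemma 2(ii) to a cell on which $g>0$. With (7) and (8), it shows that outside a further event of probability $1/10$,

$$\min\left(1,t^{d/2}w\delta\right)\le C_2n^\alpha w\delta.$$

Choose $C\ge\max(1,C_1,2^{d/2}C_2)$. As $\gamma\delta<1/2$, the right-hand side is less than 1, and we get $2t\le\gamma^{2/d}$.

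Now take marginals in a coordinate where $H_j$ is largest. For large $N$, the marginal of $f$ equals $wMu(Mx)$ on $x>(4^N-1)/M$. The marginal of $f_{n,H}$ is constant on cells of width $1/(Mt)$. Taking marginals does not increase the $L_1$ distance, so $J_n(H)/w$ is at least the bound in Lemma 4(ii). By (8), $J_n(H)/w\le\gamma\delta<1/2$. Hence $t>1/2$, and

$$1\le z_0(t)\le2t\le\gamma^{2/d},\qquad\Phi(z(t))\le2t\gamma\delta\le\gamma^{1+2/d}\delta.$$

Allowing for the simulation error, the success probability is at least $7/10$. □

Our first lower bound follows.

**Theorem 3.** *Let $\beta>0$. Unless NP = RP, no efficient selector satisfies $\mathbf EJ_n(H)=O(R_n(f)+n^{-\beta})$ for each $f\in\mathcal L$. In particular, none is $L_1$-optimal on $\mathcal L$.*

PROOF. Håstad (2001) proved the following for every prime $p$ and every small $\delta>0$. Given linear equations modulo $p$, it is NP-hard to distinguish the case in which a fraction $1-\delta$ can be satisfied from the case in which at most a fraction $1/p+\delta$ can.

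Apply Lemma 5 with $\alpha=0$, so that $\gamma$ is a constant. Fix a prime $p>\max(2,\gamma^{2/d})$, and then an integer $1/\delta\ge6$ with $\gamma^{1+2/d}\delta<1/(2p)$. Represent an equation $\sum_{j\ge1}c_jz_j\equiv c_0$ by the form $(\sum_{j\ge1}c_jz_j-c_0z_0)/p$, increasing $N$ if necessary.

In the first case, some $z^*$ with $z_0^*=1$ has cost at most $\delta$. With probability at least $1/2$, we then obtain $z$ with $1\le z_0<p$ and $\Phi(z)<1/(2p)$. In the second case there is no such $z$. Indeed, the assignment $z_0^{-1}z_j\bmod p$ violates at least half of the equations, and each violation gives $\langle F_i(z)\rangle\ge1/p$. Thus NP = RP. □

## §6. Short vectors from a selector

The cost $\gamma^{1+2/d}\delta$ in Lemma 5 depends on $\delta$ through the factor $\delta^{1-\alpha/\alpha_d}$. It can therefore be made small precisely when $\alpha<\alpha_d$. We first use this to solve a weak form of SVP.

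**Lemma 6.** *Suppose that an efficient selector has an exponent $\alpha<\alpha_d$ on $\mathcal L$. Then there are an integer $c$ and a randomized algorithm with the following property. Let $m$ be large, and let $\Gamma\subset\mathbf Q^r$, $r\le m$, be a lattice that contains $\mathbf Z^r$ and has a nonzero vector of norm at most $m^{-c}$. With probability at least $1/2$, the algorithm finds a nonzero vector of $\Gamma$ of norm at most $m^{-4}$. Its running time is polynomial in $m$ and the bit length of the given basis.*

PROOF. We may write $\alpha=(1-\eta)\alpha_d$ with $0<\eta\le1$. Set $N=m^3$ and $\delta=m^{-c}$. Choose $c$ so large that, in Lemma 5, for all large $m$,

$$\gamma^{1+2/d}\delta\le C^3N^{b/2}\delta^\eta\le m^{-7}.\tag{9}$$

First run the algorithm of Lenstra, Lenstra and Lovász (1982), which finds a shortest vector up to a factor $2^m$. If its output has norm at most $m^{-4}$, we are done. Otherwise, all nonzero vectors of $\Gamma$ have maximum norm at least $4^{-m}$. Packing cubes in $\mathbf R^r/\mathbf Z^r$ then shows that the index $q_0=[\Gamma:\mathbf Z^r]$ is at most $4^{m^2}$. Note that $q_0\Gamma\subset\mathbf Z^r$.

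Let $b_1,\dots,b_r$ be the basis, and write $v(z)=\sum_{j=1}^rz_jb_j$. We try all triples $(i,s,\theta)$ in which $1\le i\le r$ and $0\le s\le2m^2$ are integers, and $\theta$ is a multiple of $\delta^2$ in $[\delta/2,\delta]$. For each triple, apply Lemma 5 to the system made of the coordinates $v_1(z),\dots,v_r(z)$ and the forms

$$2^l\left(2^sv_i(z)-\theta z_0\right),\qquad1\le2^l\le1/\delta.\tag{10}$$

This system has common denominator $q_0\delta^{-2}$, and so has size $N$ for large $m$. The forms (10) serve to exclude the zero vector.

Let $v(z^*)$ be the promised short vector, and set $z_0^*=1$. After changing the sign of that vector if necessary, $1/q_0\le v_i(z^*)\le\delta$ for some $i$. Choose $s$ with $2^sv_i(z^*)\in(\delta/2,\delta]$, and round this number up to obtain $\theta$. For this triple, every form has absolute value at most $\delta$ at $z^*$. By Lemma 5 and (9), with probability at least $1/2$ we get $z$ with

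$$1\le z_0\le\frac1{2\delta},\qquad K\Phi(z)\le m^{-4}.$$

Subtracting the nearest integer vector from $v(z)$ gives a vector of $\Gamma$ of norm at most $m^{-4}$. If it were zero, then (10) would give $\langle2^l\theta z_0\rangle\le m^{-4}$ for all the listed $l$. But $\theta z_0\in[\delta/2,1/2]$, so one of the numbers $2^l\theta z_0$ lies in $[1/4,1/2]$. The vector is therefore nonzero. □

Lemma 6 only improves on vectors that we already have, and it may return the same vector every time. Applying it to successive projections overcomes this.

**Theorem 4.** *For every $d\ge1$, the following are equivalent.*

(i) *SVP is easy.*

(ii) *Some efficient selector has an exponent smaller than $d/(2d+4)$ on all densities on $\mathbf R^d$.*

(iii) *Some efficient selector has an exponent smaller than $d/(2d+4)$ on $\mathcal L$.*

PROOF. By Theorem 2, it remains to show that (iii) implies (i). Let $\Lambda$ be an integer lattice of rank $m$, and let $\lambda$ be the length of its shortest nonzero vectors. Bounded ranks are handled by the Lenstra–Lenstra–Lovász algorithm, so assume that $m$ is large. We make polynomially many calls to Lemma 6 and check their outputs. By repetition, with probability at least $2/3$, every call whose promise holds succeeds. Assume that this happens.

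Call a set of linearly independent vectors of $\Lambda$ an *$L$-list* if their norms are at most $L$ and their span contains all shortest nonzero vectors of $\Lambda$. The input basis is an $L$-list for a power of two $L$ with polynomially many digits. We show how to turn an $L$-list into an $L/2$-list whenever $L\ge m^c\lambda$.

Let $E$ be the span of the list. We construct independent vectors $v_1,v_2,\dots\in\Lambda\cap E$ whose Gram–Schmidt orthogonalizations have norms at most $L/m$. Suppose that $v_1,\dots,v_k$ have been found, $k\ge0$, and let $U$ be their span. If $U=E$, stop. Otherwise, let $\Gamma_0$ be the orthogonal projection of $\Lambda\cap E$ onto $U^\perp$. This is a rational lattice of rank $r=\dim E-k$. Projecting the old list gives $r$ independent vectors of $\Gamma_0$ of norm at most $L$.

We pass to a nearly orthogonal sublattice, a device used by Ajtai (1996) and Martin (2020). Orthogonalize these $r$ vectors, and rescale the results by rationals so that their norms lie in $[2m^2L,4m^2L]$. Express each in terms of the original $r$ vectors, and round the coefficients to integers. Each vector moves by at most $mL/2$. The matrix $S$ whose columns are the rounded vectors thus satisfies

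$$m^2L\|x\|\le\|Sx\|\le5m^2L\|x\|,\qquad S\mathbf Z^r\subset\Gamma_0.$$

Apply Lemma 6 to $\Gamma=\{x:Sx\in\Gamma_0\}$, which contains $\mathbf Z^r$.

Suppose that it returns a nonzero $x\in\Gamma$ with $\|x\|\le m^{-4}$. Then $0<\|Sx\|\le L/m$. Lift $Sx$ to a vector $v_{k+1}\in\Lambda\cap E$. Subtract integer multiples of $v_k,\dots,v_1$, in that order, to make its Gram–Schmidt coefficients at most $1/2$ in absolute value. Then $\|v_{k+1}\|\le L/\sqrt m\le L/2$, and we continue.

If no such $x$ is returned, stop. The promise was false, so $\Gamma_0$ has no nonzero vector of norm at most $m^{-c}L$. Since $\lambda\le m^{-c}L$, every shortest vector of $\Lambda$ projects to zero, and therefore lies in $U$.

With either way of stopping, $v_1,\dots,v_k$ is an $L/2$-list. Repeat the halving until the list is empty or $L<1$, and output the shortest vector seen in any list. The lists are valid up to and including the first one with $L<m^c\lambda$. That list is nonempty, so the output has norm less than $m^c\lambda$.

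All vectors carried from one step to the next are integer vectors of norm at most the initial $L$. Every other object is computed from them and the input by polynomial-time integer linear algebra. The total running time is therefore polynomial. □

The proofs give two further statements. First, if SVP is not easy, then for every efficient selector and every $\alpha<\alpha_d$, the closed sets $\mathcal L_i$ in Lemma 5, with $\beta=1/2$, have empty interior. There are only countably many selectors. Hence there is a dense $G_\delta$ set of densities $f\in\mathcal L$, each of which defeats all of them:

$$\limsup_{n\to\infty}\frac{\mathbf EJ_n(H)}{n^\alpha(R_n(f)+n^{-1/2})}=\infty\quad\text{for every efficient selector and every }\alpha<\alpha_d.$$

Second, unbounded support is needed only because constants may depend on $f$. Suppose that an efficient selector satisfies the inequality in (6) with a single constant, for all $n$ and all densities on $[-1,1]^d$. The proof of Lemma 5 then works with $g$ uniform on the unit cube, after the data are divided by $2^{4N^2}$. Both lower bounds therefore apply to such uniform guarantees on a cube.

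The degree of the polynomial in Theorem 1(ii) grows with $1/p$. We have not determined whether one efficient selector can be $L_1$-optimal for every $p>0$ at once.

## §7. References

M. Ajtai, "Generating hard instances of lattice problems," in: *Proceedings of the 28th ACM Symposium on Theory of Computing*, pp. 99–108, 1996.

M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Applied Mathematics*, vol. 47, pp. 207–217, 1993.

L. Birgé and Y. Rozenholc, "How many bins should be put in a regular histogram," *ESAIM: Probability and Statistics*, vol. 10, pp. 24–45, 2006.

S.-O. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun, "Near-optimal density estimation in near-linear time using variable-width histograms," arXiv:1411.0169, 2014.

L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York, 1985.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

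L. Devroye and G. Lugosi, "Bin width selection in multivariate histograms by the combinatorial method," *Test*, vol. 13, pp. 129–145, 2004.

I. Diakonikolas, J. Li, and L. Schmidt, "Fast and sample near-optimal algorithms for learning multidimensional histograms," in: *Conference on Learning Theory*, 2018.

C. Dubey and T. Holenstein, "Approximating the closest vector problem using an approximate shortest vector oracle," in: *Proceedings of APPROX–RANDOM*, 2011.

F. Eisenbrand and T. Rothvoß, "New hardness results for Diophantine approximation," in: *Proceedings of APPROX–RANDOM*, 2009.

J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, vol. 48, pp. 798–859, 2001.

S. Kale, A. Shaeiri, and K. Talwar, "Statistically optimal and near linear time hypothesis selection," arXiv:2611.30003, 2026.

J. C. Lagarias, "The computational complexity of simultaneous Diophantine approximation problems," *SIAM Journal on Computing*, vol. 14, pp. 196–209, 1985.

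A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Mathematische Annalen*, vol. 261, pp. 515–534, 1982.

D. E. Martin, "Reductions between short vector problems and simultaneous approximation," arXiv:2003.12173, 2020.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics*, pp. 148–188, Cambridge University Press, 1989.

D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM Journal on Computing*, vol. 37, pp. 267–302, 2007.

L. Pitt and L. G. Valiant, "Computational limitations on learning from examples," *Journal of the ACM*, vol. 35, pp. 965–984, 1988.

M. Rudemo, "Empirical choice of histograms and kernel density estimators," *Scandinavian Journal of Statistics*, vol. 9, pp. 65–78, 1982.

C. J. Stone, "An asymptotically optimal histogram selection rule," in: *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. II, pp. 513–520, Wadsworth, 1985.

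Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
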